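# Dimension-Free Certificates of Adversarial Robustness via Classifier-Aware Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing certifies any classifier, but the certified radius can fall short of the true one by a polynomial factor in the dimension. Verifying the classifier itself is NP-hard, even approximately. We show that both obstacles can be avoided by computing the perturbation from the classifier. We convert any ensemble of decision trees of depth $q$, in polynomial time, into a smoothed classifier with a deterministic certificate. Wherever the ensemble keeps a voting margin $\gamma$ under $R$ changed features, the certified $\ell_0$ radius is at least $\gamma^2R\,e^{-O(q^{1/3})}$. The loss does not depend on the dimension, the alphabet or the number of trees, and an analogous bound holds for every $\ell_p$. We also obtain dimension-free conversions for ensembles of low-rank classifiers under $\ell_2$ and $\ell_\infty$, for two-layer ReLU networks under every norm, and for deep ReLU networks with an all-layer margin.

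## 1 Introduction

A classifier can be robust without anyone being able to prove it. A basic question in certified robustness is how much of the robustness that a model really has can be turned into a guarantee in polynomial time.

Both standard approaches can lose almost all of it. The first is to verify the given model, which is NP-hard for networks and for tree ensembles [14, 15]. The second is randomized smoothing [6, 19, 20]. Suppose all we know is that the model is correct on a ball of radius $R$ in dimension $d$, so that the noise must stay in this ball. With $N$ samples, isotropic Gaussian noise then certifies an $\ell_2$ radius of $O(R\sqrt{\log N/d})$. Flipping or erasing random coordinates certifies an $\ell_0$ radius of $O(\log N)$, even when $R=d/4$.

Lee, Yuan, Chang and Jaakkola [20] derived the tight classifier-agnostic $\ell_0$ certificate for a discrete noise distribution. They also computed the exact certificate for one special model, a single decision tree that uses each feature at most once. It was far stronger, and they called for classifier-aware guarantees.

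We give such guarantees for all tree ensembles and for broad families of networks. The key step is to let the *noise* depend on the classifier. This produces a new classifier and a certificate that is valid at every input. Wherever the original model has normalized margin $\gamma$ throughout a ball of radius $R$, the new classifier predicts the same label and certifies at least the following radius.

| Model | Adversary | Certified radius | Theorem |
|---|---|---|---|
| Ensemble of depth-$q$ trees | $\ell_0$, $\ell_1$ | $\gamma^2R\,e^{-O(q^{1/3})}$ | 5 |
| Ensemble of depth-$q$ trees | $\ell_p$, $2\le p\le\infty$ | $\gamma R\,e^{-O(q^{1/3})}$ | 5 |
| Ensemble of arbitrary functions of $k$ linear features each | $\ell_p$, $2\le p\le\infty$ | $\gamma R/O(\sqrt{k\log(2k/\gamma)})$ | 7 |
| Two-layer ReLU network | any norm | $\gamma R/2$ | 8 |
| ReLU network with $n$ hidden layers and all-layer margin $\gamma$ | any norm | $(2\gamma)^{2n}R/4$ | 8 |

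No entry depends on the dimension, the width or the size of the ensemble. Unless P = NP, no polynomial-time verifier of the unmodified model has such a guarantee (Proposition 1).

The results are theoretical, and we report no experiments. The constants in Theorem 5 are large. For deep networks we assume robustness of the hidden layers as well as of the input.

## 2 Related Work

Tight classifier-agnostic certificates are known for Gaussian noise [6] and discrete noise [20], and random ablation also gives $\ell_0$ certificates [21]. For $p>2$, certificates of this kind must deteriorate with the dimension [3, 18, 33]. Later methods use more information about the classifier, such as derivatives [24], a second noise distribution [22] or invariances [28]. Others make the noise anisotropic or input-dependent [7, 29], and Súkeník et al. [29] show that varying the Gaussian scale with the input has its own curse of dimensionality. These limits concern the full noise distributions at two inputs. Our proofs compare only what a random member of the ensemble sees.

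For tree ensembles, exact verification is NP-complete [14]. It is tractable for single trees, for stumps under $\ell_0$ and $\ell_\infty$ [1, 5, 31], and for ensembles trained under a restriction on their thresholds [4]. Incomplete verifiers handle general ensembles [5, 31], and Horváth et al. [13] evaluate smoothed stump ensembles exactly. For networks, efficient certificates come from relaxations and Lipschitz bounds [26, 30]. To our knowledge, no earlier polynomial-time method recovers a dimension-free fraction of the robust radius for the model classes above.

We borrow several ideas.

- Overwriting heavily queried coordinates is due to Katz and Trevisan [16]. Goldberg, Gur and Saraogi [10] address the exponential cost of adaptive queries in the different setting of lower bounds for codes.
- The log-determinant program in §3.5 is familiar from optimal design and radial isotropy [2, 8, 17]. Truncating Gaussians is a classical step in proofs of Grothendieck's inequality [25].
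- In §3.6 we use proximal maps and Lipschitz envelopes [27], and a variant of the all-layer margin of Wei and Ma [32], who introduced it to study generalization.
- The learner in §4 uses Littlestone's multiplicative update [23].

## 3 Certification Methodology

We set up the problem in §3.1, treat tree ensembles in §3.2–3.4, and turn to low-rank ensembles and ReLU networks in §3.5–3.6. Proofs are in Appendix A.

### 3.1 A Framework for Classifier-Aware Certificates

A classifier is the sign of a score $f:\mathcal X\to\mathbb R$. Fix a radius $R>0$, and let $\mathcal B(x)=\{z\in\mathcal X:\|z-x\|\le R\}$. The *robust margin* at $x$ for a label $y\in\{\pm1\}$ is
$$m_f(x,y)=\inf_{z\in\mathcal B(x)}y f(z).$$
An *ensemble* is a score $f=\sum_jw_jf_j$ with $w_j>0$, $\sum_jw_j=1$ and $f_j:\mathcal X\to[-1,1]$. Every weighted vote can be normalized in this way. Throughout, $\gamma\in(0,1]$.

From $f$ we construct a new score $g$ and a radius $r(x)$ with two properties.

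**Soundness.** For all $x,\bar x$ with $\|x-\bar x\|<r(x)$, the scores $g(x)$ and $g(\bar x)$ have the same sign. This holds whether or not $f$ is robust.

**Completeness.** If $m_f(x,y)\ge\gamma$, then $yg(x)>0$ and $r(x)$ is at least a dimension-free multiple of $R$. The algorithm never needs to check this condition.

Running times are polynomial in the sizes of the model and the input, and in the inverse of the additive accuracy to which $g$ is computed. Changing the classifier is unavoidable, as standard reductions show (compare [9, 14]).

**Proposition 1.** *Fix $\varepsilon>0$. It is NP-hard to distinguish "$f\ge1/8$ on all of $\mathcal X$" from "$f(z)<0$ for some $z$ with $\|z\|_p\le r$" in each of these cases:*

*(a) ensembles of depth-3 trees on $\{0,1\}^d$, with $p=0$ and $r=d^\varepsilon$;*

*(b) ensembles of depth-3 trees on $\mathbb R^d$, with $p>0$ and $r=\varepsilon$;*

*(c) two-layer ReLU networks whose output weights have unit norm and whose hidden units vanish at the origin, with $p\ge1$ and $r=\varepsilon$.*

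### 3.2 A Warm-up Example: Members with Few Features

For $\ell_0$ robustness, let $\mathcal X=S^d$, where $S$ is a finite alphabet or $\mathbb R$, and fix a default symbol $0\in S$. Suppose each $f_j$ depends on at most $k$ coordinates. Call a coordinate *heavy* if the members that depend on it have total weight at least $k/R$. Let $\phi(x)$ set every heavy coordinate of $x$ to $0$.

**Proposition 2.** *The score $g=f\circ\phi$ satisfies $yg(x)\ge m_f(x,y)$ and $|g(x)-g(\bar x)|\le2k\|x-\bar x\|_0/R$.*

**Discussion.** This certifies the radius $\gamma R/(2k)$. However, a binary tree of depth $q$ can depend on about $2^q$ coordinates, and a multiway tree of depth two can depend on all of them.

For example, take $2^{q-1}$ data bits and $2^{q-1}$ equally weighted trees, both indexed by $\{0,1\}^{q-1}$. Tree $j$ reads its own private address $a_j\in\{0,1\}^{q-1}$ and votes for data bit $a_j\oplus j$. If all addresses agree and all data bits agree, then $R$ changes affect at most $R$ trees. The robust margin at $R=2^{q-3}$ is therefore at least $1/2$. Proposition 2 does not certify even one change here. Theorem 5 will certify $2^{q-O(q^{1/3})}$ changes.

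To achieve this, we must erase the coordinates that are heavily read *at the given input*. This creates a feedback loop. Erasing a coordinate reroutes the trees, which changes the set of heavy coordinates. A single changed feature could set off a cascade, and the next lemma controls this effect.

### 3.3 A General Lemma for Adaptive Reads

A *tree* reads one coordinate at each internal node, branches in finitely many ways on its value, and has leaf values in $[-1,1]$. Real coordinates are split by thresholds. We assume only that each path reads at most $q$ distinct coordinates, where $q\ge1$. Features may be reused within and across trees.

Let $P=\bigotimes_iP_i$ be a product distribution on $\mathcal X$. Draw a tree $J\sim w$ and run it on an independent input $Z\sim P$. Let $\pi_{t,i}(P)$ be the probability that the $t$-th distinct coordinate it reads is $i$. Given a horizon $H\ge1$, define the *discounted load*
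$$W_i(P)=\sum_{t=1}^q\alpha_t\,\pi_{t,i}(P),\qquad \alpha_t=\frac1{H+1}\Big(\frac H{H+1}\Big)^{t-1}.$$
Note that $\sum_iW_i(P)\le1$.

We use the Hellinger distance, $D(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. For nonnegative vectors we likewise write $D(v,\bar v)^2=\sum_i(\sqrt{v_i}-\sqrt{\bar v_i})^2$.

**Lemma 3.** *For product distributions $P$ and $\bar P$, let*
$$\mathcal E=\sum_i\sqrt{W_i(P)W_i(\bar P)}\;D(P_i,\bar P_i)^2 .$$
*Then*

*(a) $D(W(P),W(\bar P))^2\le H\,\mathcal E$;*

*(b) $|\mathbb E_Pf-\mathbb E_{\bar P}f|^2\le4(H+1)e^{q/H}\,\mathcal E$.*

Part (a) limits the feedback in terms of $H$, whatever the depth. The price of a short horizon is the factor $e^{q/H}$ in part (b).

### 3.4 A Self-Consistent Distribution for $\ell_0$ and $\ell_p$ Robustness

Let $p\in[0,\infty]$, with $\mathcal X=\mathbb R^d$ if $p>0$. Put $s=1$ if $p=0$, and $s=\min(p,2)$ otherwise. Set
$$H=q^{2/3},\qquad L=8\pi\sqrt H .$$

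Given a positive vector $v$, we define a product distribution $P_{x,v}=\bigotimes_iP_{x_i,v_i}$. Independently for each coordinate, draw $U_i$ with density $\frac2L\sin^2(\pi u/L)$ on $[0,L]$, and draw $\xi_i$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Give the coordinate the budget $b_i=v_ie^{-U_i}/2$, and output
$$Z_i=\begin{cases}0&\text{if }p=0\text{ and }Rb_i\ge1,\\ x_i&\text{if }p=0\text{ and }Rb_i<1,\\ x_i+R\,b_i^{1/p}\xi_i&\text{if }p>0.\end{cases}$$
The random factor $e^{-U_i}$ makes the distribution respond slowly to changes in $v_i$.

**Lemma 4.** *These distributions have the following properties.*

*(a) If $\sum_iv_i\le2$, then $P_{x,v}$ is supported on $\mathcal B(x)$.*

*(b) $D(P_{x_i,v_i},P_{x_i,\bar v_i})\le\frac\pi L|\ln(v_i/\bar v_i)|$.*

*(c) If $\sum_iv_i\le4$, then $\sum_iv_iD(P_{x_i,v_i},P_{\bar x_i,v_i})^2\le\pi^2e^L(\|x-\bar x\|_p/R)^s$.*

We now require the budgets to match the loads that they themselves produce:
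$$v_i=\frac1d+W_i(P_{x,v})\qquad\text{for all }i.\tag{1}$$

**Theorem 5.** *For every tree ensemble $f$ and every $x$, Eq. (1) has a unique solution $v(x)$. Let $\phi(x)\sim P_{x,v(x)}$ and $g(x)=\mathbb Ef(\phi(x))$. Then $g$ is computable in deterministic polynomial time. For all $x,\bar x,y$,*
$$yg(x)\ge m_f(x,y),\qquad |g(x)-g(\bar x)|^2\le C_q\Big(\frac{\|x-\bar x\|_p}R\Big)^s,\qquad\text{where } C_q=e^{32q^{1/3}}.$$
*Hence $r(x)=R\,(g(x)^2/C_q)^{1/s}$ is a sound certificate. It is at least $R\,(\gamma^2/C_q)^{1/s}$ whenever $m_f(x,y)\ge\gamma$.*

The noise does not depend on the leaf values. With several classes, the theorem therefore applies to all differences of class scores at once.

**Computing the distribution.** We turn the feedback on gradually. Appendix B shows that the following algorithm returns $g(x)$ to within $\sqrt q\,2^{-m}$. Each step is one pass over the trees.

> **Algorithm 1.** Computing $g(x)$
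>
> 1. Set $v_i=1/d$ for all $i$.
> 2. For $t=1,\dots,64d+m$: set $\lambda=\min\{1,t/(64d)\}$ and $v\leftarrow\frac1d\mathbf 1+\lambda W(P_{x,v})$.
> 3. Return $\mathbb E_{P_{x,v}}f$.

### 3.5 A Gaussian Distribution for Low-Rank Members

Now let $\mathcal X=\mathbb R^d$, $2\le p\le\infty$, and
$$f(x)=\sum_jw_jh_j(A_jx).$$
Each $A_j$ has at most $k$ rows, which we may take to be linearly independent. Each $h_j$ is an arbitrary measurable function with values in $[-1,1]$, given as a black box. The case $k=1$ contains all two-layer networks with bounded activations and unrestricted first-layer weights. Larger $k$ covers oblique trees with $k$ splits, and deep networks applied to $k$-dimensional projections.

Define
$$\mathcal S_p=\{\Sigma\succeq0:\|\operatorname{diag}\Sigma\|_{p/2}\le1\},\qquad Q(\Sigma)=\sum_jw_jA_j^\top(A_j\Sigma A_j^\top)^{-1}A_j .$$
We choose the covariance by maximizing $\Psi(\Sigma)=\sum_jw_j\ln\det(A_j\Sigma A_j^\top)$ over $\mathcal S_p$. This maximizes the entropy of the noise seen by an average member.

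**Lemma 6.** *One can find in polynomial time a positive definite $\Sigma\in\mathcal S_p$ such that $\operatorname{tr}(Q(\Sigma)S)\le2k$ for every $S\in\mathcal S_p$.*

**Theorem 7.** *Take $\Sigma$ from Lemma 6. Let $G\sim\mathcal N(0,\Sigma)$, $K=\sqrt{2\ln(32k/\gamma^2)}$, $\sigma=R/(5K)$ and $g(x)=\mathbb Ef(x+\sigma G)$. For all $x,\bar x,y$,*
$$yg(x)\ge m_f(x,y)-\frac\gamma2,\qquad|g(x)-g(\bar x)|\le\frac{\sqrt{2k}}\sigma\|x-\bar x\|_p .$$
*Hence $r(x)=\sigma|g(x)|/\sqrt{2k}$ is a sound certificate. Whenever $m_f(x,y)\ge\gamma$,*
$$r(x)\ge\frac{\gamma R}{20\sqrt{k\ln(32k/\gamma^2)}} .$$

**Discussion.** For a single member of rank $k=d$, this gives the familiar $\sqrt d$ loss up to a logarithm. In general the rank of one member replaces the dimension, even if the members jointly span $\mathbb R^d$.

For $p=\infty$, the noise $\sigma G$ may leave the robust ball with probability close to one. The proof shows that the ensemble can hardly tell it apart from a noise that stays inside.

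If the members are threshold units $\operatorname{sign}(\langle a_j,x\rangle+b_j)$, then $g$ is a two-layer network of the same width. Its units are $\operatorname{erf}\big((\langle a_j,x\rangle+b_j)/(\sigma\sqrt{2a_j^\top\Sigma a_j})\big)$, so the conversion amounts to choosing one temperature per unit.

### 3.6 A Certificate for ReLU Networks

For ReLU networks the perturbation can be deterministic. Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and let $\|\cdot\|$ be any norm. For the running time we assume efficient oracles for both. Consider
$$f(x)=\langle c,a_n\circ\dots\circ a_1(x)\rangle+c_0,\qquad a_l(u)=\operatorname{ReLU}(M_lu+b_l),\qquad\|c\|_2=1 .$$

A *perturbed pass* at $x$ sets $u_0=x$ and $u_l=a_l(u_{l-1}+e_{l-1})$, and outputs $\langle c,u_n+e_n\rangle+c_0$. Here $x+e_0\in\mathcal B(x)$, and $\|e_l\|_2\le\gamma$ for $l\ge1$. We call $(x,y)$ *stable* if every perturbed pass satisfies
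$$y\cdot\text{output}\ge0\qquad\text{and}\qquad\|a_l(u_{l-1})\|_2\le1\ \text{ for all }l .$$
Since ReLU layers can be rescaled, the second condition says that $\gamma$ is measured relative to a bound on the activations. No bound on the matrices $M_l$ is assumed. For $n=1$, stability just means that $m_f(x,y)\ge\gamma$ and that $\|a_1(x)\|_2\le1$ at the clean input.

We let each layer move its input so as to shrink its output. Set $\hat u_l=a_l(z_l)$, where
$$z_1\in\arg\min_{z\in\mathcal X}\ \|a_1(z)\|_2^2+\frac{\|z-x\|}R,\qquad z_l=\arg\min_z\ \|a_l(z)\|_2^2+\frac{\|z-\hat u_{l-1}\|_2^2}{\gamma^2}\quad(l\ge2).\tag{2}$$
These are convex programs.

**Theorem 8.** *(a) The score $g(x)=\langle c,\hat u_n\rangle+c_0$ is well defined and satisfies*
$$|g(x)-g(\bar x)|\le(2\gamma)^{1-n}\sqrt{\|x-\bar x\|/R}\qquad\text{for all }x,\bar x .$$
*If $(x,y)$ is stable, then $yg(x)\ge\gamma$, so the certified radius is at least $(2\gamma)^{2n}R/4$.*

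*(b) For $n=1$, write $f=f_+-f_-+c_0$ by splitting $c$ into its positive and negative parts. Let*
$$g_\pm(x)=\min_{z\in\mathcal X}\Big(f_\pm(z)+\frac{\|z-x\|}R\Big).$$
*Then $g=g_+-g_-+c_0$ is $(2/R)$-Lipschitz. If $(x,y)$ is stable, then $yg(x)\ge\gamma$, so the certified radius is at least $\gamma R/2$.*

## 4 Learning and Prediction

**Prediction.** The scores in Theorems 5 and 8 are computed deterministically. The score in Theorem 7 is the mean of a bounded variable, so $O(\gamma^{-2}\log(1/\beta))$ samples estimate it to within $\gamma/8$ with probability $1-\beta$. In every case, a lower bound on $|g(x)|$ gives a valid certificate.

**Learning.** Theorem 5 also lets us learn a certified ensemble whenever a robust one exists, without searching for attacks. Let $\mathcal T$ be a finite set of trees of depth at most $q$, and start with uniform weights on $\mathcal T$. On an example $(x,y)$, compute $\phi$ and $g$ for the current weights. If $yg(x)<\gamma/2$, update
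$$w_j\ \propto\ w_j\exp\Big(\frac\gamma2\,y\,\mathbb Ef_j(\phi(x))\Big).$$

**Proposition 9.** *Suppose some ensemble over $\mathcal T$ has robust margin at least $\gamma$ on every example. Then at most $M=8\gamma^{-2}\ln|\mathcal T|$ examples cause an update. Every other example is classified correctly, with certified radius at least $R(\gamma^2/(4C_q))^{1/s}$.*

On i.i.d. data, stop after $\lceil\varepsilon^{-1}\ln((M+1)/\beta)\rceil$ consecutive examples without an update. By a union bound, with probability $1-\beta$ the certified error at this radius is at most $\varepsilon$.

For binary features and fixed $q$, we may take $\mathcal T$ to contain all depth-$q$ trees with $\pm1$ leaves. The learner then makes $O(\gamma^{-2}\log d)$ updates, and its running time is polynomial in $d$ uniformly in $R$.

## 5 Conclusion

For tree ensembles, low-rank ensembles and two-layer ReLU networks, robustness with a margin can be converted into certified robustness at a cost independent of the dimension. The same holds for deep ReLU networks with an all-layer margin. We do not know whether the loss can be made polynomial in the depth, either for trees or for networks.

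## A Proofs

We use these standard facts about the Hellinger distance between probability distributions:

- $D$ is a metric, $D^2\le2$, and $D^2$ is jointly convex.
- Applying the same random map to both distributions does not increase $D$.
- If $|h|\le1$, then $|\mathbb E_Ph-\mathbb E_Qh|\le2D(P,Q)$.

We also use
$$\sqrt{ab}\,\ln^2(a/b)\le4(\sqrt a-\sqrt b)^2\qquad(a,b>0).\tag{3}$$
After substituting $a/b=e^{4u}$, this is the inequality $u^2\le\sinh^2u$.

### A.1 The proof of Proposition 1

Håstad [12] proved the following for systems of linear equations modulo 2 with three variables each. It is NP-hard to distinguish systems in which at most $5/8$ of the equations can be satisfied from systems in which at least $7/8$ can.

For each equation, take a depth-3 tree that outputs $-1/4$ if the equation holds and $3/4$ otherwise. Let $f$ be the average of these trees. In the first case $f\ge1/8$ everywhere, and in the second case $f\le-1/8$ somewhere. For (a), add unused coordinates until the number of variables is at most $d^\varepsilon$. For (b), read each variable as $\mathbb I\{z_i\ge t\}$ for a sufficiently small $t>0$.

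For (c), take a Max-Cut instance with edge set $E$ and integer threshold $\kappa\ge0$. Write $u_+=\max(u,0)$ and define
$$F(z,t)=\kappa\,t_+-\sum_{ij\in E}|z_i-z_j|+|E|\sum_i\big((z_i-t)_++(-z_i)_+\big).$$

Suppose every cut has size at most $\kappa$. Clipping each $z_i$ to $[0,t_+]$ changes the first sum by at most the last term of $F$. After clipping, the first sum is at most $\kappa t_+$ by convexity. Thus $F\ge0$.

If instead some vertex set $V$ cuts more than $\kappa$ edges, then $F(t\mathbf 1_V,t)\le-t$ for every $t>0$.

Let $d$ be the number of variables and take $f=1+(2d/\varepsilon)F$. In the first case $f\ge1$. In the second case $f\le-1$ at the above point with $t=\varepsilon/d$, which has norm at most $\varepsilon$. By homogeneity, the scale of the output weights can be moved into the first layer. ∎

### A.2 The proof of Proposition 2

Summed over all coordinates, the weights of the dependent members total at most $k$. So at most $R$ coordinates are heavy, and $\phi(x)\in\mathcal B(x)$. Changing a heavy coordinate does not affect $g$. Changing any other coordinate affects members of total weight less than $k/R$, each by at most $2$. ∎

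### A.3 The proof of Lemma 3

Let the *transcript* $\tau_t$ consist of $J$ and the values of the first $t$ distinct coordinates read. If the tree halts earlier, pad the transcript with a dummy symbol. The index $i_t$ of the $t$-th coordinate, or the fact that the tree has halted, is a function of $\tau_{t-1}$. The output is a function of $\tau_q$.

Let $\mu_t,\bar\mu_t$ be the laws of $\tau_t$ under $P,\bar P$. Abbreviate $D_i=D(P_i,\bar P_i)$, $\pi_{t,i}=\pi_{t,i}(P)$ and $\bar\pi_{t,i}=\pi_{t,i}(\bar P)$.

Given $\tau_{t-1}$, the next value has law $P_{i_t}$ or $\bar P_{i_t}$, because the coordinates are independent and $i_t$ has not been read before. Since $\int\sqrt{dP\,dQ}=1-D(P,Q)^2/2$, we obtain
$$D(\mu_t,\bar\mu_t)^2-D(\mu_{t-1},\bar\mu_{t-1})^2=\sum_iD_i^2\int_{\{i_t=i\}}\sqrt{d\mu_{t-1}\,d\bar\mu_{t-1}}\ \le\ \sum_iD_i^2\sqrt{\pi_{t,i}\bar\pi_{t,i}}\ =:\ e_t .$$
The inequality is Cauchy–Schwarz. As $\mu_0=\bar\mu_0$, it follows that
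$$D(\mu_t,\bar\mu_t)^2\le e_1+\dots+e_t .\tag{4}$$
Applying Cauchy–Schwarz over $t$, separately for each $i$, also gives $\sum_{t\le q}\alpha_te_t\le\mathcal E$.

*Part (a).* By the reverse triangle inequality, and because $i_t$ is a function of $\tau_{t-1}$,
$$D(W(P),W(\bar P))^2\le\sum_t\alpha_t\sum_i\big(\sqrt{\pi_{t,i}}-\sqrt{\bar\pi_{t,i}}\big)^2\le\sum_t\alpha_tD(\mu_{t-1},\bar\mu_{t-1})^2 .$$
By (4), the right side is at most $\sum_me_m\sum_{t>m}\alpha_t$. The geometric weights satisfy $\sum_{t>m}\alpha_t\le H\alpha_m$, so this is at most $H\mathcal E$.

*Part (b).* We have
$$|\mathbb E_Pf-\mathbb E_{\bar P}f|^2\le4D(\mu_q,\bar\mu_q)^2\le4\sum_{t\le q}e_t\le\frac{4\mathcal E}{\alpha_q},$$
and $1/\alpha_q=(H+1)(1+1/H)^{q-1}\le(H+1)e^{q/H}$. ∎

### A.4 The proof of Lemma 4

*Part (a).* We have $\sum_ib_i\le1$. If $p=0$, at most $R$ coordinates satisfy $Rb_i\ge1$. If $0<p<\infty$, then $\|Z-x\|_p^p\le R^p\sum_ib_i\le R^p$. If $p=\infty$, then $|Z_i-x_i|=R|\xi_i|\le R$.

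*Part (b).* An absolutely continuous function $\psi$ on $\mathbb R$ satisfies
$$\|\psi(\cdot+a)-\psi\|_{L^2}\le|a|\,\|\psi'\|_{L^2}.\tag{5}$$
The square root of the density of $U_i$, extended by zero, is absolutely continuous and has $\|\psi'\|_{L^2}=\pi/L$. For fixed $x_i$, the output $Z_i$ is obtained from $U_i-\ln v_i$ by a random map that does not depend on $v_i$. This proves (b).

*Part (c).* Let $\delta=x-\bar x$. Let $\beta_i=v_ie^{-L}/2$, which is the smallest possible value of $b_i$. Write $D_i$ for the distance in the statement.

*Case $p=0$.* If $x_i=\bar x_i$ or $R\beta_i\ge1$, then $D_i=0$. Otherwise $v_i<2e^L/R$, so $v_iD_i^2\le4e^L/R$. Summing over the changed coordinates gives the claim.

For $p>0$, condition on $U_i$. Apply (5) to $\psi(\xi)=\cos(\pi\xi/2)$ on $[-1,1]$, which has $\|\psi'\|_{L^2}=\pi/2$. By convexity of $D^2$,
$$D_i^2\le\min\Big\{2,\frac{\pi^2}4t_i^2\Big\},\qquad\text{where } t_i=\frac{|\delta_i|}{R\beta_i^{1/p}} .$$

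*Case $0<p\le2$.* The minimum is at most $\frac{\pi^2}4t_i^p$, and $v_it_i^p=2e^L|\delta_i|^p/R^p$. Summing over $i$ gives the claim.

*Case $p>2$.* By Hölder's inequality,
$$\sum_iv_it_i^2=\frac{(2e^L)^{2/p}}{R^2}\sum_iv_i^{1-2/p}\delta_i^2\le(2e^L)^{2/p}\,4^{1-2/p}\,\frac{\|\delta\|_p^2}{R^2}\le4e^L\frac{\|\delta\|_p^2}{R^2}.$$
Multiplying by $\pi^2/4$ gives the claim. ∎

### A.5 The proof of Theorem 5

*Existence.* The right side of (1) maps the compact convex set $\{v:v_i\ge1/d,\ \sum_iv_i\le2\}$ into itself. It is continuous by Lemmas 3(a) and 4(b). Brouwer's theorem gives a solution, and every solution lies in this set.

*Stability and uniqueness.* Let $v$ and $\bar v$ be any solutions at $x$ and $\bar x$. Put $\rho=\|x-\bar x\|_p/R$ and
$$D_i=D(P_{x_i,v_i},P_{\bar x_i,\bar v_i}),\qquad F^2=\sum_i\sqrt{v_i\bar v_i}\,D_i^2 .$$
By (1), the two load vectors are at most $v$ and $\bar v$. So the quantity $\mathcal E$ of Lemma 3 is at most $F^2$. Adding the same nonnegative constant to $a$ and $b$ does not increase $|\sqrt a-\sqrt b|$. Lemma 3(a) therefore gives
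$$D(v,\bar v)\le\sqrt H\,F .\tag{6}$$

Next let $v_i^*=\max(v_i,\bar v_i)$. Then $\sum_iv_i^*\le4$ and $\sqrt{v_i\bar v_i}\le v_i^*$. The triangle inequality and Lemma 4(b) give
$$D_i\le\frac\pi L\Big|\ln\frac{v_i}{\bar v_i}\Big|+D(P_{x_i,v_i^*},P_{\bar x_i,v_i^*}).$$
Take the $\ell_2$ norm with weights $\sqrt{v_i\bar v_i}$. Bounding the first term by (3) and the second by Lemma 4(c), we get
$$F\le\frac{2\pi}LD(v,\bar v)+\pi e^{L/2}\rho^{s/2}.$$
By (6) and $L=8\pi\sqrt H$, the first term on the right is at most $F/4$. Hence
$$F\le\frac{4\pi}3e^{L/2}\rho^{s/2}.$$

If $x=\bar x$, then $F=0$, and (6) gives $v=\bar v$. This proves uniqueness. In general, Lemma 3(b) gives
$$|g(x)-g(\bar x)|^2\le\frac{64\pi^2}9(H+1)\,e^{q/H+L}\rho^s\le142\,q^{2/3}e^{(1+8\pi)q^{1/3}}\rho^s\le e^{32q^{1/3}}\rho^s .$$
The last step uses $142u^2\le e^{5u}$ for $u\ge1$.

*Completeness.* By Lemma 4(a), $\phi(x)\in\mathcal B(x)$ almost surely. Thus $yg(x)\ge m_f(x,y)$.

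The running time is established in Appendix B. ∎

### A.6 The proof of Lemma 6

Let $w_0=\min_jw_j$ and $\eta=w_0/16$. The function $\Psi$ is concave on $\mathcal S_p$. Mixing any feasible matrix with $I/d\in\mathcal S_p$, with weight $\eta/(4k)$ on $I/d$, lowers $\Psi$ by at most $\eta/2$. We may therefore restrict to $\Sigma\succeq\frac\eta{4kd}I$. On this set the ellipsoid method [11] finds, in polynomial time, a feasible $\Sigma$ with $\Psi(\Sigma)\ge\max_{\mathcal S_p}\Psi-\eta$.

Fix $S\in\mathcal S_p$ and let $\ell_j=\operatorname{tr}\big((A_j\Sigma A_j^\top)^{-1}A_jSA_j^\top\big)$. Then $\operatorname{tr}(Q(\Sigma)S)=\sum_jw_j\ell_j$. For $B\succeq0$ and $t\in(0,1)$, we have $(1-t)I+tB\succeq(1-t)(I+tB)$ and $\det(I+tB)\ge1+t\operatorname{tr}B$. Hence
$$\eta\ge\Psi((1-t)\Sigma+tS)-\Psi(\Sigma)\ge k\ln(1-t)+\sum_jw_j\ln(1+t\ell_j).$$

Suppose $\sum_jw_j\ell_j>2k$. Scale the $\ell_j$ down until this sum equals $2k$, which only lowers the right side. Take $t=w_0/(8k)\le1/8$. Then $t\ell_j\le1/4$, so $\ln(1+t\ell_j)\ge\frac78t\ell_j$. The right side is then at least
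$$\Big(\frac74-\frac87\Big)kt>\frac{kt}2=\eta ,$$
a contradiction. ∎

### A.7 The proof of Theorem 7

Write $Q=Q(\Sigma)$.

*Soundness.* Two Gaussians with a common covariance and Mahalanobis distance $\Delta$ have total variation distance at most $\Delta/\sqrt{2\pi}$. Apply this to the input of each $h_j$, and then use Jensen's inequality over $j$. For all $z,\delta$ and $\nu>0$, we get
$$|\mathbb Ef(z+\delta+\nu G)-\mathbb Ef(z+\nu G)|\le\frac{\sqrt{\delta^\top Q\delta}}\nu.\tag{7}$$
For $\delta\ne0$, the matrix $\delta\delta^\top/\|\delta\|_p^2$ lies in $\mathcal S_p$. Lemma 6 gives $\delta^\top Q\delta\le2k\|\delta\|_p^2$, which proves the Lipschitz bound.

*Completeness.* Represent $G=\sum_{t\ge1}2^{-t/2}G_t$ with independent $G_t\sim\mathcal N(0,\Sigma)$. Obtain $C_t$ by clipping coordinate $i$ of $G_t$ to absolute value at most $K\sqrt{t\Sigma_{ii}}$, and let $E_t=G_t-C_t$. Then $\|C_t\|_p\le K\sqrt t$.

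A standard normal variable $\zeta$ with density $\varphi$ satisfies, for $a\ge0$,
$$\mathbb E(|\zeta|-a)_+^2=2\int_0^\infty u^2\varphi(a+u)\,du\le e^{-a^2/2}.$$
Hence $e^{K^2t/2}\,\mathbb E[E_tE_t^\top]\in\mathcal S_p$, and Lemma 6 gives
$$\mathbb E[E_t^\top QE_t]\le2k\,e^{-K^2t/2}.$$

We replace the terms $G_t$ by $C_t$ one at a time. Let
$$Y_t=\sum_{m\le t}2^{-m/2}C_m+\sum_{m>t}2^{-m/2}G_m ,$$
so that $Y_0=G$ and $Y_{t-1}-Y_t=2^{-t/2}E_t$. The second sum has the law of $2^{-t/2}G$ and is independent of $G_1,\dots,G_t$. Condition on these variables and apply (7) with $\nu=\sigma2^{-t/2}$ and $\delta=\nu E_t$. This gives
$$|\mathbb Ef(x+\sigma Y_{t-1})-\mathbb Ef(x+\sigma Y_t)|\le\mathbb E\sqrt{E_t^\top QE_t}\le\sqrt{2k}\Big(\frac\gamma{\sqrt{32k}}\Big)^t .$$
These errors sum to at most $\gamma/2$.

By Cauchy–Schwarz,
$$\sum_{m\ge1}2^{-m/2}\sqrt m\le\Big(\sum_{m\ge1}2^{-m/2}\Big)^{1/2}\Big(\sum_{m\ge1}m2^{-m/2}\Big)^{1/2}<4.5 .$$
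So the clipped part of $\sigma Y_t$ always has norm at most $0.9R$. The Gaussian part tends to zero in probability as $t\to\infty$. Thus $\Pr(x+\sigma Y_t\in\mathcal B(x))\to1$. Since $f$ is bounded, $\liminf_ty\,\mathbb Ef(x+\sigma Y_t)\ge m_f(x,y)$. Therefore $yg(x)\ge m_f(x,y)-\gamma/2$. ∎

### A.8 The proof of Theorem 8

*Part (a).* The vector $a_l(z)$ is the shortest vector $u$ with $u\ge M_lz+b_l$ coordinatewise. Each program in (2) can therefore be written over a closed convex set of pairs $(z,u)$, with $\|u\|_2^2$ in place of $\|a_l(z)\|_2^2$.

For the first layer, let $J_x(z,u)=\|u\|_2^2+\|z-x\|/R$. This function is coercive, so it has a minimizer $(z,u)$. Since $J_x-\|u\|_2^2$ is convex, every feasible $(\bar z,\bar u)$ satisfies
$$J_x(\bar z,\bar u)\ge J_x(z,u)+\|u-\bar u\|_2^2 .\tag{8}$$
Let $(\bar z,\bar u)$ minimize $J_{\bar x}$, and add (8) to the same inequality with the roles exchanged. The triangle inequality gives
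$$2\|u-\bar u\|_2^2\le\frac{\|\bar z-x\|-\|\bar z-\bar x\|+\|z-\bar x\|-\|z-x\|}R\le\frac{2\|x-\bar x\|}R .$$
In particular, $\hat u_1$ does not depend on the choice of minimizer.

For $l\ge2$, the pair $(z_l/\gamma,\hat u_l)$ is the Euclidean projection of $(\hat u_{l-1}/\gamma,0)$ onto a fixed closed convex set. Write $\Delta$ for the difference between the runs at $x$ and $\bar x$. Projections are firmly nonexpansive, so
$$\frac{\|\Delta z_l\|_2^2}{\gamma^2}+\|\Delta\hat u_l\|_2^2\le\frac{\langle\Delta z_l,\Delta\hat u_{l-1}\rangle}{\gamma^2}\le\frac{\|\Delta z_l\|_2^2}{\gamma^2}+\frac{\|\Delta\hat u_{l-1}\|_2^2}{4\gamma^2}.$$
Each later layer is thus $1/(2\gamma)$-Lipschitz. This proves the bound on $|g(x)-g(\bar x)|$.

By (8) and its analogue for the later layers, solving a program to accuracy $\eta^2$ determines its output to accuracy $\eta$. The ellipsoid method [11] does this in time polynomial in $\log(1/\eta)$, so $g$ is computable in polynomial time.

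Now let $(x,y)$ be stable. Comparing with $z=x$ in (2) shows that $\|z_1-x\|\le R$. Suppose $x,\hat u_1,\dots,\hat u_{l-1}$ begin a perturbed pass. Then $\|a_l(\hat u_{l-1})\|_2\le1$, and comparing with $z=\hat u_{l-1}$ shows that $\|z_l-\hat u_{l-1}\|_2\le\gamma$. By induction, the whole computation is a perturbed pass. Choosing $e_n=-\gamma yc$ gives $yg(x)\ge\gamma$.

*Part (b).* The functions $f_\pm$ are convex and nonnegative. So each $g_\pm(x)$ is the value of a convex program whose minimum is attained. Each $g_\pm$ is a minimum of $(1/R)$-Lipschitz functions of $x$, and hence is $(1/R)$-Lipschitz.

Let $(x,+1)$ be stable, and let $z$ attain $g_+(x)$. Then $\|z-x\|/R\le f_+(x)\le\|a_1(x)\|_2\le1$, so $f(z)\ge\gamma$. Hence
$$g_+(x)+c_0=f(z)+f_-(z)+\frac{\|z-x\|}R\ge\gamma+g_-(x).$$
For $y=-1$, exchange the roles of $g_+$ and $g_-$. ∎

### A.9 The proof of Proposition 9

Let $w^*$ be the weights of the robust ensemble. At an update, put $u_j=y\,\mathbb Ef_j(\phi(x))\in[-1,1]$ and $\eta=\gamma/2$. The update condition says that $\langle w,u\rangle<\gamma/2$. Since $\phi(x)\in\mathcal B(x)$, we also have $\langle w^*,u\rangle\ge\gamma$. By Hoeffding's lemma, $\mathrm{KL}(w^*\|w)$ decreases by
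$$\eta\langle w^*,u\rangle-\ln\sum_jw_je^{\eta u_j}\ge\eta\gamma-\frac{\eta\gamma}2-\frac{\eta^2}2=\frac{\gamma^2}8 .$$
The divergence is initially at most $\ln|\mathcal T|$ and is never negative, which bounds the number of updates. The certified radius follows from Theorem 5. ∎

## B The Algorithm for Tree Ensembles

Fix $x$ and let $\varepsilon=1/d$. For $\lambda\in[0,1]$, define $T_\lambda v=\varepsilon\mathbf 1+\lambda W(P_{x,v})$. As in A.5, each $T_\lambda$ has a fixed point $v^\lambda$, and $v^0=\varepsilon\mathbf 1$.

Since $H\pi^2/L^2=1/64$, Lemmas 3(a) and 4(b) give, for all positive vectors $v,\bar v$,
$$D(T_\lambda v,T_\lambda\bar v)^2\le\frac1{64}\sum_i\sqrt{(T_\lambda v)_i(T_\lambda\bar v)_i}\,\ln^2\frac{v_i}{\bar v_i}.\tag{9}$$

**The fixed point moves slowly.** Let $\lambda'\le\lambda$. Because $(\sqrt a-\sqrt b)^2\le|a-b|$ and the loads sum to at most one,
$$D(v^\lambda,T_{\lambda'}v^\lambda)\le\sqrt{\lambda-\lambda'}.$$
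Moreover, $T_{\lambda'}v^\lambda\le v^\lambda$ coordinatewise. So (9) and (3) give $D(T_{\lambda'}v^\lambda,v^{\lambda'})\le\frac14D(v^\lambda,v^{\lambda'})$. By the triangle inequality,
$$D(v^\lambda,v^{\lambda'})\le\tfrac43\sqrt{\lambda-\lambda'}.\tag{10}$$

**The map contracts near its fixed point.** Suppose $\Delta=D(v,v^\lambda)\le\sqrt\varepsilon/2$, and let $\Delta'=D(T_\lambda v,v^\lambda)$. Since $v^\lambda_i\ge\varepsilon$, we have $\sqrt{v_i^\lambda}\le2\sqrt{v_i}$. Consequently
$$\sqrt{(T_\lambda v)_i}\le\sqrt{v_i^\lambda}+\Delta'\le2\sqrt{v_i}\,\Big(1+\frac{\Delta'}{\sqrt\varepsilon}\Big).$$
Substituting into (9) and using (3), we get
$$\Delta'^2\le\Big(1+\frac{\Delta'}{\sqrt\varepsilon}\Big)\frac{\Delta^2}8 .$$
If $\Delta'>\sqrt\varepsilon$, this would imply $\Delta'\le\sqrt\varepsilon/16$, a contradiction. Hence $\Delta'\le\sqrt\varepsilon$, and the same inequality gives $\Delta'\le\Delta/2$.

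**Convergence.** By (10), consecutive fixed points in Algorithm 1 are within $\sqrt\varepsilon/6$ of each other. Suppose the current iterate is within $\sqrt\varepsilon/6$ of its fixed point, as it is initially. It is then within $\sqrt\varepsilon/3$ of the next fixed point, and one step halves this distance. So the bound $\sqrt\varepsilon/6$ holds throughout the first $64d$ steps.

After $m$ further steps, $D(v,v(x))\le2^{-m}\sqrt\varepsilon/6$. This implies $|\ln(v_i/v_i(x))|\le2^{-m}$ for every $i$. By Lemma 4(b) and (4), the returned value differs from $g(x)$ by at most $2\sqrt q\,(\pi/L)2^{-m}\le\sqrt q\,2^{-m}$.

**Cost of a step.** The inputs that reach a given node form a product set. The probability of reaching the node is therefore a product of at most $q$ one-dimensional probabilities. The loads and the expected score are weighted sums of these node probabilities.

For $p=0$, the one-dimensional probabilities have a closed form. For $p>0$, each value of a distribution function is the integral of a bounded monotone function against the density of $U_i$. Quadrature computes it to any inverse-polynomial accuracy. Rounding errors of this size do not accumulate, because each step contracts on a ball of radius $\sqrt\varepsilon/2$, while the argument above needs only $\sqrt\varepsilon/3$. Algorithm 1 thus runs in deterministic polynomial time, which completes the proof of Theorem 5. ∎
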